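\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\emp}{\emptyset}
\newcommand{\ve}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\ox}{\bar x}
\newcommand{\N}{\mathbb N}
\newcommand{\pp}{\mathfrak p}
\newcommand{\cc}{\mathfrak c}
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dens}{dens}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

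\begin{document}
\begin{center}
{\bf Quasi-Relative Interiors of Sequentially Normally Compact Convex Sets\\ and Corson's Property (C)}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We ask in which Banach spaces every sequentially normally compact (SNC) closed convex set has nonempty quasi-relative interior. We prove that Corson's property (C) is necessary: every Banach space without it contains an SNC closed convex cone with empty quasi-relative interior. Property (C) is also sufficient if the space has density less than $\pp$, has a Markushevich basis, or has no copy of $\ell^1$ in its dual. For spaces of density $\aleph_1$, its sufficiency is independent of ZFC. When weak$^*$ limits are replaced by weak$^*$ cluster points in the definition of SNC, property (C) is the exact answer among all Banach spaces. We also show that SNC closed convex sets in Banach spaces are always quasi-regular, and that Rockafellar's formula for quasi-relative interiors holds for all SNC closed convex graphs.}

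\section{Introduction}

Infinite-dimensional optimization has two common ways of dealing with sets that lack interior points. One is the {\em quasi-relative interior} of Borwein and Lewis \cite{bl}. It is nonempty for all nonempty closed convex sets in separable Banach spaces, but it is empty for the positive cone of $\ell^2(\Gamma)$ when $\Gamma$ is uncountable. The other is {\em sequential normal compactness} (SNC), a dual condition that keeps unit normals from vanishing in the weak$^*$ limit; see \cite{m}.

Cuong, Mordukhovich, and Nam \cite{cmn} connected these notions. They called a convex set {\em quasi-regular} if its quasi-relative and intrinsic relative interiors agree, and they extended Rockafellar's formula for relative interiors of convex graphs to mappings with quasi-regular graph and domain. By \cite[Theorem~3.8(d)]{cmn}, an SNC closed convex subset of a Hilbert space is quasi-regular if its intrinsic relative interior is nonempty; see also \cite[Theorem~2.18]{cmns}. The nonemptiness assumption there suggests the following question.
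\begin{quote}
{\em In which Banach spaces does every nonempty SNC closed convex set have a quasi-relative interior point?}
\end{quote}
We say that such spaces have {\em property} (Q). We will see that the relative, intrinsic relative, and quasi-relative interiors of an SNC closed convex set coincide in every Banach space. Hence (Q) also means that all SNC closed convex sets are compactly epi-Lipschitzian (CEL).

The answer involves a classical covering property. A Banach space has Corson's {\em property} (C) \cite{corson,pol} if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. Our main results are as follows.
\begin{itemize}
\item Property (Q) implies (C) in every Banach space. The converse holds in spaces of density less than the pseudointersection number $\pp$, in spaces whose duals do not contain $\ell^1$, and in spaces with a Markushevich basis (Corollary~\ref{snc-C}).
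\item A Banach space has (C) if and only if it has the variant of (Q) in which SNC is defined by cluster points instead of limits (Theorem~\ref{main}).
\item If $\pp$ equals the continuum $\cc$, then (Q) fails in some Asplund space of density $\pp$ that has (C) and even a weak$^*$ sequential dual ball (Theorem~\ref{example}). Thus the equivalence of (Q) and (C) in density $\aleph_1$ is independent of ZFC.
\end{itemize}

The closest earlier work is that of Fabian and Mordukhovich \cite{fm}, who compared SNC with its net version for general closed sets. They proved that the two agree in a class that includes the weakly compactly generated spaces, that they differ whenever the dual ball is not weak$^*$ sequentially compact, and that they may differ in Asplund spaces. Convex CEL sets were described by Borwein, Lucet, and Mordukhovich \cite{blm}. Closed convex sets with empty quasi-relative interior are the {\em support sets} of Rolewicz, which Borwein and Vanderwerff \cite{bv} characterized by uncountable one-sided biorthogonal systems. A support set in a subspace remains one in the whole space, whereas an SNC set cannot lie in a closed subspace of infinite codimension. To overcome this obstacle we prove a convex version of the theorem of Juh\'asz and Szentmikl\'ossy \cite{js} on convergent free sequences. Related consistent examples from \cite{amr,brech} are discussed in Section~5.

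Section~2 fixes notation and states the known theorems that we use. Section~3 treats quasi-regularity and convex graphs. Section~4 contains the characterizations by property (C). Section~5 gives stability properties of (Q), the counterexample, and the independence result.

\section{Preliminaries}

All Banach spaces are real. We write $B_X$, $S_X$, and $\dens(X)$ for the closed unit ball, the unit sphere, and the density character of $X$. The annihilator of $E\subset X$ is $E^\perp$, and $\cl^*$ denotes weak$^*$ closure. For a convex set $\Omega\subset X$ and $\ox\in\Omega$, put
\[
N(\ox;\Omega):=\big\{x^*\in X^*\;\big|\;\la x^*,x-\ox\ra\le0\ \text{ for all }x\in\Omega\big\}.
\]
The {\em relative interior} $\ri(\Omega)$ is the interior of $\Omega$ in its closed affine hull. The {\em intrinsic relative interior} $\iri(\Omega)$ consists of those $x\in\Omega$ for which $\cone(\Omega-x)$ is a subspace, and the {\em quasi-relative interior} $\qri(\Omega)$ of those for which the closure of this cone is a subspace. Thus $\ri(\Omega)\subset\iri(\Omega)\subset\qri(\Omega)$. By \cite[Proposition~2.8]{bl},
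\begin{equation}\label{qri-N}
\ox\in\qri(\Omega)\iff N(\ox;\Omega)\ \text{is a subspace}.
\end{equation}
By \cite{blm}, a closed convex set is CEL exactly when it has nonempty relative interior and its closed affine hull has finite codimension. This description may be taken here as the definition.

\begin{Definition}{\bf(normal compactness and separable solidity).} Let $\Omega$ be a nonempty closed convex subset of a Banach space $X$. Consider the sequences of unit vectors $x_k^*\in N(x_k;\Omega)$ for which $\{x_k\}\subset\Omega$ converges in norm.\\[1ex]
{\rm(a)} $\Omega$ is {\sc sequentially normally compact} {\rm(SNC)} if no such sequence $\{x_k^*\}$ is weak$^*$ null.\\
{\rm(b)} $\Omega$ is {\sc countably normally compact} {\rm(CNC)} if no such sequence has $0$ as a weak$^*$ cluster point.\\
{\rm(c)} $\Omega$ is {\sc separably solid} if every separable subspace of $X$ lies in a closed separable subspace $Y$ such that $\Omega\cap Y$ has nonempty interior in $Y$.
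\end{Definition}

Passing to subsequences and normalizing shows that (a) agrees with \cite[Definition~3.4]{cmn}. Clearly CNC implies SNC. In what follows, sets with any of these three properties are understood to be nonempty, closed, and convex.

\begin{Theorem}{\bf(known results).}\label{tools} Let $X$ be a Banach space.\\[1ex]
{\rm(a) (Josefson--Nissenzweig; see \cite[Chapter~XII]{diestel}.)} Every infinite-dimensional weak$^*$ closed subspace of $X^*$ contains a weak$^*$ null sequence of unit vectors.\\[0.5ex]
{\rm(b) (Br{\o}ndsted--Rockafellar; see \cite[Theorem~3.1.2]{z}.)} Let $C\subset X$ be closed and convex with $0\in C$, and let $x^*\le\ve$ on $C$, where $\ve>0$. Then there are $z\in C$ and $z^*\in N(z;C)$ with $\|z\|\le\sqrt\ve$ and $\|z^*-x^*\|\le\sqrt\ve$.\\[0.5ex]
{\rm(c) (Pol \cite{pol}.)} $X$ has {\rm(C)} if and only if, for every bounded convex $A\subset X^*$, each point of $\cl^*(A)$ lies in the weak$^*$ closure of a countable subset of $A$.\\[0.5ex]
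{\rm(d) (Talagrand \cite{tal}.)} If $(B_{X^*},w^*)$ maps continuously onto $[0,1]^{\omega_1}$, then $X$ contains an isomorphic copy of $\ell^1(\omega_1)$.\\[0.5ex]
{\rm(e) (\v Sapirovski\u\i; see \cite[3.18]{juhasz}.)} If a nonempty compact Hausdorff space does not map continuously onto $[0,1]^{\omega_1}$, then it has a point $p$ and nonempty open sets $W_n$, $n\in\N$, such that every neighborhood of $p$ contains some $W_n$.\\[0.5ex]
{\rm(f) (Odell--Rosenthal \cite{or}, Bourgain--Fremlin--Talagrand \cite{bft}.)} If $X$ is separable and contains no copy of $\ell^1$, then $(B_{X^{**}},w^*)$ is Fr\'echet--Urysohn, i.e., each point in the closure of a subset is the limit of a sequence from that subset.
\end{Theorem}

Other standard facts from Banach space theory can be found in \cite{fhhmz}. The cardinal $\pp$ is used only through its defining property. If fewer than $\pp$ subsets of a countable set have all their finite intersections infinite, then they have a {\em pseudointersection}: an infinite set contained in each of them up to finitely many elements. We have $\aleph_1\le\pp\le\cc$, and Martin's axiom implies $\pp=\cc$; see \cite{blass}.

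\section{Quasi-Regularity of SNC Sets}

We first remove both the Hilbert structure and the nonemptiness assumption from \cite[Theorem~3.8(d)]{cmn}. As in that proof, Theorem~\ref{tools}(b) converts approximate normals into exact ones. We allow linear images in order to cover domains of set-valued mappings.

\begin{Theorem}{\bf(relative interiors of SNC sets and their images).}\label{reg} Let $A\colon Z\to X$ be a surjective bounded linear operator between Banach spaces, and let $\Omega\subset Z$ be SNC. Then
\[
\ri\big(A(\Omega)\big)=\iri\big(A(\Omega)\big)=\qri\big(A(\Omega)\big).
\]
If these sets are nonempty, then the closed affine hull of $A(\Omega)$ has finite codimension.
\end{Theorem}
{\bf Proof.} Take a point of $\qri(A(\Omega))$. After a translation, this point is $0$ and $0\in\Omega$. By \eqref{qri-N}, the cone $L:=N(0;A(\Omega))$ equals $A(\Omega)^\perp$. The operator $A^*$ is weak$^*$ continuous and bounded below, and it maps $L$ into $N(0;\Omega)$. Hence SNC and Theorem~\ref{tools}(a) give $\dim L<\infty$. Thus $X=X_0\oplus E$, where $X_0$ is the closed span of $A(\Omega)$ and $\dim E<\infty$. Put $C:=\Omega\cap B_Z$. We claim that
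\begin{equation}\label{ball}
\ve B_{X_0}\subset\overline{A(C)}\quad\text{for some }\ve>0.
\end{equation}

Otherwise there are $y_k\in X_0\setminus\overline{A(C)}$ with $y_k\to0$. Separate $y_k$ from $\overline{A(C)}$ by a unit functional on $X_0$, and extend this functional by zero on $E$. We obtain a bounded sequence $x_k^*\in E^\perp$ with $\|x_k^*\|\ge1$ and $A^*x_k^*\le\|y_k\|$ on $C$. Each weak$^*$ cluster point of $\{x_k^*\}$ is nonpositive on $A(C)$, hence on $A(\Omega)$, and so lies in $L\cap E^\perp=\{0\}$. By weak$^*$ compactness, the whole sequence is weak$^*$ null.

Theorem~\ref{tools}(b) provides $z_k\in C$ and $z_k^*\in N(z_k;C)$ with $z_k\to0$ and $\|z_k^*-A^*x_k^*\|\to0$. For large $k$ we have $\|z_k\|<1$, so $N(z_k;C)=N(z_k;\Omega)$. The sequence $\{z_k^*\}$ is weak$^*$ null and $\liminf\|z_k^*\|>0$. This contradicts SNC and proves \eqref{ball}.

Given $v_0\in\ve B_{X_0}$, use \eqref{ball} to choose successively $c_n\in C$ such that $v_n:=2(v_{n-1}-Ac_n)\in\ve B_{X_0}$. Then $v_0/2=A(\sum_{n\ge1}2^{-n}c_n)\in A(C)$. Therefore $0\in\ri(A(\Omega))$.\h

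\begin{Corollary}{\bf(quasi-regularity and Rockafellar's formula under SNC).}\label{alt}\\[1ex]
{\rm(a)} Every SNC set $\Omega$ in a Banach space is quasi-regular, and it is CEL if and only if $\qri(\Omega)\ne\emp$.\\
{\rm(b)} If $F\colon X\rightrightarrows Y$ acts between Banach spaces and has an SNC closed convex graph, then
\[
\qri(\gph F)=\big\{(x,y)\;\big|\;x\in\qri(\dom F),\ y\in\qri(F(x))\big\}.
\]
\end{Corollary}
{\bf Proof.} For (a), let $A$ be the identity in Theorem~\ref{reg}. In (b), taking $A(x,y):=x$ shows that $\dom F$ is quasi-regular along with $\gph F$. These are the two hypotheses under which the formula is proved in \cite[Corollary~4.4]{cmn}.\h

It remains to decide when $\qri(\Omega)$ can be empty. The next lemma shows that this forces a {\em net} of unit normals to be weak$^*$ null.

\begin{Lemma}{\bf(unit normals to sets with empty quasi-relative interior).}\label{net} If $\Omega$ is a convex subset of a Banach space $X$ with $0\in\Omega$ and $\qri(\Omega)=\emp$, then $0\in\cl^*(N(0;\Omega)\cap S_{X^*})$.
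\end{Lemma}
{\bf Proof.} Suppose the conclusion fails, and put $P:=N(0;\Omega)$. The subspace $L:=\Omega^\perp\subset P$ is finite-dimensional, since otherwise its unit sphere would meet every weak$^*$ neighborhood of $0$. Choose a finite set $E\subset X$ with $X^*=L\oplus E^\perp$. The weak$^*$ compact set
\[
M:=\cl^*(P\cap E^\perp\cap S_{X^*})
\]
lies in $P\setminus L$, so each of its elements is negative somewhere on $\Omega$. By compactness, there are $x_1,\dots,x_n\in\Omega$ such that each element of $M$ is negative at some $x_i$, and hence at $\ox:=(x_1+\dots+x_n)/(2n)$.

Let $x^*\in N(\ox;\Omega)$. Since $0,2\ox\in\Omega$, we have $\la x^*,\ox\ra=0$ and $x^*\in P$. Write $x^*=l^*+y^*$ with $l^*\in L$ and $y^*\in E^\perp$. Then $y^*\in P\cap E^\perp$ and $\la y^*,\ox\ra=0$, which forces $y^*=0$. Thus $N(\ox;\Omega)=L$ and $\ox\in\qri(\Omega)$, a contradiction.\h

In particular, $X$ has (Q) whenever $(B_{X^*},w^*)$ is Fr\'echet--Urysohn. This covers the weakly compactly generated spaces, in agreement with \cite{fm}.

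\section{Quasi-Relative Interiors and Property (C)}

The model of an SNC set with empty quasi-relative interior is the positive cone of the space $\{f\in C[0,\omega_1]\;|\;f(\omega_1)=0\}$; cf.\ the examples in \cite{fm}. We show that every Banach space without (C) carries functionals that behave like the point evaluations on this space.

Juh\'asz and Szentmikl\'ossy \cite{js} proved that every compact space of uncountable tightness contains a convergent free sequence of length $\omega_1$. Applied to a dual ball, their theorem does not separate the limit from the {\em convex hulls} of the initial segments, which is what we need. The two cases below adapt their method to obtain this.

\begin{Theorem}{\bf(weak$^*$ null free sequences).}\label{free} A Banach space $X$ fails {\rm(C)} if and only if there are vectors $x_\al\in X$ and a bounded family $x_\al^*\in X^*$, $\al<\omega_1$, such that:\\[1ex]
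{\rm(a)} $\la x_\beta^*,x_\al\ra\ge1$ for $\beta\le\al$.\\
{\rm(b)} $\la x_\beta^*,x_\al\ra=0$ for $\beta>\al$.\\
{\rm(c)} For every $x\in X$, the set $\{\beta\;|\;\la x_\beta^*,x\ra\ne0\}$ is countable.
\end{Theorem}
{\bf Proof.} Under (a) and (c), the half-spaces $\{x\;|\;\la x_\beta^*,x\ra\ge1\}$ have empty intersection, while any countably many of them have a common point. So (C) fails.

Conversely, assume that (C) fails. It suffices to obtain (a) and (c). Indeed, (c) lets us choose recursively a strictly increasing family of indices $\gamma_\al$ such that $x^*_{\gamma_\beta}$ vanishes at $x_{\gamma_\al}$ for all $\al<\beta$. The resulting subfamily satisfies all three conditions.\\[1ex]
{\bf Case 1: $X$ contains $\ell^1(\omega_1)$.} Let $\{e_\al\}\subset X$ be equivalent to the usual basis of that space. Equip $G:=\{-1,1\}^{\omega_1}$ with the product $\sigma$-algebra and the uniform product probability, and let $r_\al$ be the coordinate functions. Since $L^\infty(G)$ is an injective Banach space, there is a bounded operator $T\colon X\to L^\infty(G)$ with $Te_\al=r_\al$. Fix a nonzero multiplicative linear functional $\chi$ on $L^\infty(G)$, and note that $\chi(r_\al)^2=1$. Let $\sigma_\beta\colon G\to G$ be the measure-preserving map that changes the signs of all coordinates $\gamma\ge\beta$. Define
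\[
\la x_\beta^*,x\ra:=\chi\big(Tx-(Tx)\circ\sigma_\beta\big),\qquad x_\al:=\chi(r_\al)e_\al.
\]
Then $\|x_\beta^*\|\le2\|T\|$, and $\la x_\beta^*,x_\al\ra=2$ for $\beta\le\al$. Each measurable function on $G$ depends on countably many coordinates, which gives (c).\\[1ex]
{\bf Case 2: $X$ does not contain $\ell^1(\omega_1)$.} By Theorem~\ref{tools}(c) and a translation, there is a bounded convex set $A_0\subset X^*$ such that $0\in\cl^*(A_0)$ and
\[
0\notin A:=\bigcup\big\{\cl^*(D)\;\big|\;D\subset A_0\text{ countable}\big\}.
\]
Using rational convex combinations, we see that $\cl^*(\co D)\subset A$ for each countable $D\subset A$. Moreover, $A\cap E^\perp\ne\emp$ for each countable $E\subset X$: take a weak$^*$ cluster point of a sequence in $A_0$ that tends to zero pointwise on $E$.

For $\al<\omega_1$, choose recursively $a_\al^*\in A$ annihilating $\{u_\beta\;|\;\beta<\al\}$, and then $u_\al\in X$ strictly separating $0$ from $\cl^*(\co\{a_\beta^*\;|\;\beta\le\al\})$. After scaling $u_\al$, we have
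\begin{equation}\label{tri}
\la a_\beta^*,u_\al\ra\ge1\ \text{ for }\beta\le\al,\qquad\la a_\beta^*,u_\al\ra=0\ \text{ for }\beta>\al.
\end{equation}

We now replace $\{a_\al^*\}$ by a family that converges on all of $X$. Put $F_\al:=\cl^*\{a_\beta^*\;|\;\beta>\al\}$ and $F:=\bigcap_\al F_\al$. The set $F$ is nonempty and weak$^*$ compact, and its elements annihilate every $u_\al$. A continuous map of $F$ onto $[0,1]^{\omega_1}$ would extend, by Tietze's theorem, to a ball of $X^*$, contrary to Theorem~\ref{tools}(d). Hence there are $p^*\in F$ and relatively open sets $W_n\subset F$ as in Theorem~\ref{tools}(e). By regularity, choose weak$^*$ open sets $U_n\subset X^*$ with
\[
U_n\cap F\ne\emp,\qquad\cl^*(U_n)\cap F\subset W_n.
\]
As $V$ runs through the weak$^*$ open neighborhoods of $p^*$, the nonempty sets $I_V:=\{n\;|\;W_n\subset V\}$ form a filter base. Extend it to an ultrafilter $\mathcal U$ on $\N$, possibly a principal one. Since $U_n$ meets $F_\al$, we can pick $\beta(\al,n)>\al$ with $a^*_{\beta(\al,n)}\in U_n$. Set
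\[
b_\al^*:=w^*\text{-}\lim_{n\to\mathcal U}a^*_{\beta(\al,n)},\qquad x_\al^*:=b_\al^*-p^*.
\]
This family is bounded.

Fix $V$ as above. For each $n\in I_V$, the compact sets $(F_\al\cap\cl^*(U_n))\setminus V$ decrease with $\al$ and have empty intersection, so they are eventually empty. Since $I_V$ is countable, there is $\al_V<\omega_1$ such that $a^*_{\beta(\al,n)}\in V$ for all $\al\ge\al_V$ and $n\in I_V$. It follows that $b_\al^*\in\cl^*(V)$ for $\al\ge\al_V$. Given $x\in X$, apply this to the countably many neighborhoods $\{x^*\;|\;|\la x^*-p^*,x\ra|<1/m\}$, $m\in\N$. We get $\la x_\al^*,x\ra=0$ for all large $\al<\omega_1$, which is (c).

Finally, let $\delta(\al):=\sup\{\beta(\gamma,n)\;|\;\gamma\le\al,\ n\in\N\}<\omega_1$ and $x_\al:=u_{\delta(\al)}$. Then (a) follows from \eqref{tri} and $\la p^*,x_\al\ra=0$.\h

\begin{Theorem}{\bf(characterizations of property (C) via quasi-relative interiors).}\label{main} For any Banach space $X$, the following are equivalent:\\[1ex]
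{\rm(a)} $X$ has property {\rm(C)}.\\
{\rm(b)} Every CNC set in $X$ has nonempty quasi-relative interior.\\
{\rm(c)} Every separably solid set in $X$ has nonempty interior.\\
{\rm(d)} Every separably solid cone in $X$ has nonempty quasi-relative interior.
\end{Theorem}
{\bf Proof.} (a)$\Longrightarrow$(b): Let $\Omega$ be closed and convex with $0\in\Omega$ and $\qri(\Omega)=\emp$, and put $\Sigma:=N(0;\Omega)\cap S_{X^*}$. We show that
\begin{equation}\label{count}
0\in\cl^*(D)\quad\text{for some countable }D\subset\Sigma.
\end{equation}
An enumeration of $D$ then has $0$ as a weak$^*$ cluster point, so $\Omega$ is not CNC.

If $0$ lies in the {\em weak} closure of $\Sigma$, then \eqref{count} follows from Kaplansky's theorem that the weak topology of a Banach space has countable tightness. Otherwise there are nonzero $\varphi_1,\dots,\varphi_n\in X^{**}$ such that $\Sigma$ is covered by the bounded convex sets
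\[
A_i:=\big\{x^*\in N(0;\Omega)\cap B_{X^*}\;\big|\;\varphi_i(x^*)\ge1\big\}.
\]
By Lemma~\ref{net}, $0\in\cl^*(A_i)$ for some $i$. Theorem~\ref{tools}(c) gives a countable $D_0\subset A_i$ with $0\in\cl^*(D_0)$. All elements of $D_0$ have norm at least $1/\|\varphi_i\|$, so their normalizations satisfy \eqref{count}.

(b)$\Longrightarrow$(c): We first check that a separably solid set $\Omega$ is CNC. Let $x_k\to\ox$ in $\Omega$, and let $x_k^*\in N(x_k;\Omega)$ be unit vectors. There is a separable subspace on which every $x_k^*$ has norm one. Enlarge it to a subspace $Y$ such that $z+\ve B_Y\subset\Omega$ for some $z\in Y$ and $\ve>0$. Then $\la x_k^*,x_k-z\ra\ge\ve$, and so $\la x_k^*,\ox-z\ra\ge\ve/2$ for large $k$. Thus $\Omega$ is CNC. By (b) and Theorem~\ref{reg}, $\ri(\Omega)\ne\emp$. Separable solidity also implies that the affine hull of $\Omega$ is $X$, so $\Omega$ has interior points.

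(c)$\Longrightarrow$(d): This is immediate.

(d)$\Longrightarrow$(a): Suppose that (C) fails. With the families of Theorem~\ref{free}, define
\[
\Omega:=\big\{x\in X\;\big|\;\la x_\beta^*,x\ra\ge0\ \text{ for all }\beta<\omega_1\big\}.
\]
This closed convex cone contains every $x_\al$. For any $x\in\Omega$ there is $\beta$ with $\la x_\beta^*,x\ra=0$. Then $-x_\beta^*\in N(x;\Omega)$, while $x_\beta^*\notin N(x;\Omega)$ because $\la x_\beta^*,x_\beta-x\ra\ge1$. Hence $\qri(\Omega)=\emp$ by \eqref{qri-N}.

Let $Y_0\subset X$ be a separable subspace. By Theorem~\ref{free}(c), there is $\al$ such that $x_\beta^*\in Y_0^\perp$ for all $\beta>\al$. These functionals also vanish on the closed span $Y$ of $Y_0\cup\{x_\al\}$. With $M:=\sup_\beta\|x_\beta^*\|$, Theorem~\ref{free}(a) now gives $x_\al+M^{-1}B_Y\subset\Omega$. So $\Omega$ is separably solid, and (d) fails.\h

\begin{Corollary}{\bf(nonempty quasi-relative interiors of SNC sets).}\label{snc-C} Every Banach space without {\rm(C)} contains an SNC closed convex cone with empty quasi-relative interior. Properties {\rm(Q)} and {\rm(C)} are equivalent for a Banach space $X$ in each of the following cases:\\[1ex]
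{\rm(a)} $\dens(X)<\pp$.\\
{\rm(b)} $X^*$ contains no copy of $\ell^1$.\\
{\rm(c)} $X$ has a Markushevich basis.
\end{Corollary}
{\bf Proof.} The cone just constructed is CNC, hence SNC. Now let $X$ have (C), and suppose that $\Omega$ is SNC with $0\in\Omega$ and $\qri(\Omega)=\emp$. Take $D=\{x_k^*\;|\;k\in\N\}$ as in \eqref{count}. We reach a contradiction by finding a weak$^*$ null sequence in $D$.

In case (a), consider the sets $\{k\;|\;|\la x_k^*,x\ra|<1/m\}$, where $m\in\N$ and $x$ ranges over a dense set of cardinality less than $\pp$. Their finite intersections are infinite, and any pseudointersection indexes a weak$^*$ null subsequence.

In case (b), let $Z$ be the norm closed span of $D$, and let $R\colon Z^{**}\to X^*$ be the adjoint of the evaluation map $X\to Z^*$. It is weak$^*$ continuous and restricts to the inclusion on $Z$. By compactness, $Rz^{**}=0$ for some $z^{**}$ in the weak$^*$ closure of $D$ in $Z^{**}$. By Theorem~\ref{tools}(f), a sequence in $D$ converges to $z^{**}$. This sequence is weak$^*$ null in $X^*$.

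In case (c), the space $X$ is weakly Lindel\"of determined by \cite[Theorem~3.3]{vwz}. Its dual ball is then a Corson compact, and hence is Fr\'echet--Urysohn.\h

For example, $\ell^\infty$, $L^\infty[0,1]$, and the space of Radon measures on $[0,1]$ all contain $\ell^1(\omega_1)$, and so they fail (C). Each of them therefore contains an SNC closed convex cone with empty quasi-relative interior.

\section{Further Properties and Independence}

We start by restating (Q) as a Josefson--Nissenzweig theorem for cones. Call a weak$^*$ closed convex cone in $X^*$ {\em admissible} if it contains no weak$^*$ null sequence of unit vectors.

\begin{Proposition}{\bf(dual description of property (Q)).}\label{dual} A Banach space $X$ has {\rm(Q)} if and only if for every admissible cone $P\subset X^*$ there is a finite set $E\subset X$ with $P\cap E^\perp=\{0\}$.
\end{Proposition}
{\bf Proof.} Assume (Q), and let $\Omega:=\{x\;|\;\la x^*,x\ra\le0\text{ for all }x^*\in P\}$. The bipolar theorem gives $N(x;\Omega)=P\cap\{x\}^\perp$ for $x\in\Omega$, so $\Omega$ is SNC. Take $\ox\in\qri(\Omega)$. Then $P\cap\{\ox\}^\perp$ is a subspace, and it is finite-dimensional by Theorem~\ref{tools}(a). Let $E$ consist of $\ox$ and finitely many vectors that separate the points of this subspace.

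Conversely, suppose that $\Omega$ is SNC with $0\in\Omega$ and $\qri(\Omega)=\emp$. Choose $E$ for the admissible cone $P:=N(0;\Omega)$. Lemma~\ref{net} provides unit vectors $x_k^*\in P$ that tend to zero on $E$. Their weak$^*$ cluster points lie in $P\cap E^\perp=\{0\}$. The sequence is therefore weak$^*$ null, a contradiction.\h

The next result parallels the stability theorems of Mart\'inez-Cervantes \cite{mc} for weak$^*$ sequential dual balls.

\begin{Theorem}{\bf(stability of property (Q)).}\label{stable} A Banach space $X$ has {\rm(Q)} in each of the following cases:\\[1ex]
{\rm(a)} Both $Y$ and $X/Y$ have {\rm(Q)} for some closed subspace $Y$.\\
{\rm(b)} $X$ is the closure of the union of closed subspaces $Y_1\subset Y_2\subset\cdots$ that have {\rm(Q)}.\\
{\rm(c)} $X=C(K)$ for a scattered compact space $K$ of countable Cantor--Bendixson height.
\end{Theorem}
{\bf Proof.} Let $P\subset X^*$ be admissible. We first claim that if a closed subspace $Y$ has (Q) and $P\cap Y^\perp=\{0\}$, then $P\cap E^\perp=\{0\}$ for some finite $E\subset Y$. Let $R\colon X^*\to Y^*$ be the restriction map. No sequence of unit vectors in $P$ has a weak$^*$ null image, since all its cluster points would lie in $P\cap Y^\perp$. In particular, $\|Rx^*\|\ge c\|x^*\|$ on $P$ for some $c>0$. By weak$^*$ compactness and the Krein--\v Smulian theorem, $R(P)$ is weak$^*$ closed. It is admissible by the observation just made, and Proposition~\ref{dual} applied to $Y$ proves the claim.

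In case (a), $P\cap Y^\perp$ is admissible in $(X/Y)^*$. Hence $P\cap E_0^\perp\cap Y^\perp=\{0\}$ for some finite $E_0\subset X$, and the claim applies to $P\cap E_0^\perp$. In case (b), any sequence of unit vectors $x_n^*\in P\cap Y_n^\perp$ would be weak$^*$ null. So $P\cap Y_n^\perp=\{0\}$ for some $n$, and the claim applies again. In both cases we conclude by Proposition~\ref{dual}.

In case (c), let $Y_\al$ consist of the functions that vanish on the derived set $K^{(\al)}$. Each $Y_{\al+1}/Y_\al$ is a space $c_0(\Gamma)$, which is weakly compactly generated and so has (Q). For limit $\al$, the union of the earlier spaces is dense in $Y_\al$. Induction using (a) and (b) finishes the proof.\h

Thus (Q) does not require a Fr\'echet--Urysohn dual ball. For instance, the Johnson--Lindenstrauss space $JL_2$ of a maximal almost disjoint family has (Q), since $JL_2/c_0$ is a Hilbert space, while its dual ball is not Fr\'echet--Urysohn; see \cite{mc}.

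We turn to spaces that have (C) but not (Q). One consistent example can be read off from Brech's work \cite{brech}, as described in \cite{mp}. She obtained a scattered compact space $K=L\cup\{\infty\}$ such that $C(K)$ has (C) and $\ell^1(L)$ is weak$^*$ sequentially closed in $C(K)^*$. This makes the positive cone of $C_0(L)$ SNC. The dual ball there is not weak$^*$ {\em sequential}, i.e., it has a sequentially closed subset that is not closed, and the Proper Forcing Axiom excludes such examples \cite{mp}. The next example has a sequential dual ball and exists under each of the continuum hypothesis, Martin's axiom, and the Proper Forcing Axiom. The idea of destroying null sequences of probability vectors one at a time is used under the continuum hypothesis in \cite[Section~4]{amr}. Here we also halve the scale at each passage to a limit, which keeps the height countable.

\begin{Theorem}{\bf(property (C) without property (Q)).}\label{example} Assume that $\pp=\cc$. There are a scattered compact space $K$ with $K^{(\omega+1)}=\emp$ and a closed sublattice $X\subset C(K)$ of density $\cc$ whose positive cone is SNC and has empty quasi-relative interior. The space $X$ is Asplund, has a weak$^*$ sequential dual ball, and has {\rm(C)}.
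\end{Theorem}
{\bf Proof.} Let $\Lambda:=\{0\}\cup\{2^{-j}\;|\;j=0,1,\dots\}$. We construct points $d_s\in\Lambda^{\cc}$, $s<\cc$, such that
\begin{equation}\label{ds}
d_s(t)=0\ \text{ for }t<s,\qquad d_s(s)=1,\qquad d_s(t)\le\tfrac12\ \text{ for }t>s.
\end{equation}
The values $d_s(\xi)$, $s<\xi$, are chosen at stage $\xi$. For $\xi\le\cc$, put
\[
K_\xi:=\{0\}\cup\big\{\lambda d_s|_\xi\;\big|\;\lambda\in\Lambda,\ s<\xi\big\}\subset\Lambda^\xi.
\]
A nonzero point of $K_\xi$ determines $s$ and $\lambda$ through its first nonzero coordinate. For each $\xi<\cc$ we require the following.
\begin{itemize}
\item[(R1)] The set $S_\xi:=\{s<\xi\;|\;d_s(\xi)\ne0\}$ is countable.
\item[(R2)] The function $h_\xi(\lambda d_s|_\xi):=\lambda d_s(\xi)$ is continuous on $K_\xi\setminus\{0\}$.
\end{itemize}
{\bf Step 1.} {\em If {\rm(R2)} holds for all $\xi<\eta$, then $K_\eta$ is compact.} Let a net $x_i\in K_\eta$ converge in $\Lambda^\eta$ to $x\ne0$. Let $s$ be the first nonzero coordinate of $x$, and put $\lambda:=x(s)$. Suppose that $s<\xi<\eta$ and $x|_\xi=\lambda d_s|_\xi$. Then eventually $x_i|_\xi\in K_\xi\setminus\{0\}$, and
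\[
x_i(\xi)=h_\xi(x_i|_\xi)\to h_\xi(x|_\xi)=\lambda d_s(\xi).
\]
Transfinite induction gives $x=\lambda d_s|_\eta\in K_\eta$.\\[1ex]
{\bf Step 2.} {\em The recursion.} There are $\cc$ sequences of probability vectors in $\ell^1(\cc)$. Assign one to each stage $\xi<\cc$ so that each sequence occurs cofinally often. Let $\{\mu_k\}$ be assigned to $\xi$, and consider the condition
\begin{equation}\label{null}
\text{all $\mu_k$ are supported in $\xi$,\quad and}\quad\lim_{k\to\infty}\sum_s\mu_k(s)d_s(t)=0\ \text{ for all }t<\xi.
\end{equation}
If it fails, put $d_s(\xi):=0$ for all $s<\xi$. If it holds, we arrange (R1), (R2), and
\begin{equation}\label{kill}
\limsup_{k\to\infty}\sum_s\mu_k(s)d_s(\xi)\ge\tfrac14.
\end{equation}

For $s<\xi$ and finite $E\subset S_s$, define on $K_\xi$ the function
\[
g_{s,E}(x):=\begin{cases}x(s)&\text{if }x(u)<x(s)\text{ for all }u\in E,\\0&\text{otherwise}.\end{cases}
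\]
It is continuous where $x(s)=0$ because $0\le g_{s,E}(x)\le x(s)$. Elsewhere it is locally constant, because the nonzero points of $\Lambda$ are isolated. It takes values in $\Lambda$ and satisfies $g_{s,E}(\lambda x)=\lambda g_{s,E}(x)$ for $\lambda\in\Lambda$. Moreover, $g_{s,E}(d_s|_\xi)=1$, and $g_{s,E}(d_u|_\xi)=0$ unless $u\in S_s\cup\{s\}$. Let $\mathcal G$ consist of the maxima of finitely many functions $g_{s,E}$ with $s$ in the union of the supports of the $\mu_k$. By (R1) at the earlier stages, $\mathcal G$ is countable.

For finite $T\subset\xi$ and $j\in\N$, put
\begin{align*}
C(T,j)&:=\big\{x\in K_\xi\;\big|\;x(t)\ge2^{-j}\text{ for some }t\in T\big\},\\
Z(T,j)&:=\Big\{(k,g)\in\N\times\mathcal G\;\Big|\;k\ge j,\ \ \sum_s\mu_k(s)g(d_s|_\xi)\ge\tfrac12,\ \ g\le2^{-j}\text{ on }C(T,j)\Big\}.
\end{align*}
The sets $C(T,j)$ are compact and open in $K_\xi$, and they cover $K_\xi\setminus\{0\}$.

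We claim that $Z(T,j)\ne\emp$. Write $C:=C(T,j)$. By \eqref{null},
\[
\mu_k\big(\{s\;|\;d_s|_\xi\in C\}\big)\le2^j\sum_{t\in T}\sum_s\mu_k(s)d_s(t)\to0.
\]
So there are $k\ge j$ and a finite subset $H$ of the support of $\mu_k$ such that $\mu_k(H)\ge1/2$ and $d_s|_\xi\notin C$ for all $s\in H$. Fix $s\in H$, and let $x=\lambda d_u|_\xi\in C$. Then $u\ne s$ because $\lambda\le1$. If $x(s)\ne0$, then $u\in S_s$ and $x(u)=\lambda>x(s)$, so $g_{s,E}(x)=0$ as soon as $u\in E$. Hence the functions $g_{s,E}$ decrease to zero pointwise on $C$ as $E$ increases. Dini's theorem gives $E_s$ with $g_{s,E_s}\le2^{-j}$ on $C$. The pair $(k,\max_{s\in H}g_{s,E_s})$ belongs to $Z(T,j)$, as claimed.

The sets $Z(T,j)$ decrease as $T$ and $j$ increase. In view of the condition $k\ge j$, all their finite intersections are infinite. There are fewer than $\cc=\pp$ of them, so they have a pseudointersection, which we enumerate without repetitions as $\{(k_n,g_n)\}$. Then $k_n\to\infty$, and $g_n\to0$ uniformly on each $C(T,j)$. Define
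\[
d_s(\xi):=\tfrac12\sup_n g_n(d_s|_\xi),\qquad s<\xi.
\]
These values lie in $\Lambda\cap[0,1/2]$. Each $g_n$ is nonzero at only countably many points $d_s|_\xi$, so (R1) holds. On each $C(T,j)$, the function $h_\xi=\frac12\sup_ng_n$ is the uniform limit of the continuous functions $\frac12\max_{n\le m}g_n$, so (R2) holds. Finally, $\sum_s\mu_{k_n}(s)d_s(\xi)\ge1/4$ for large $n$, which gives \eqref{kill}.\\[1ex]
{\bf Step 3.} {\em The space.} The set $K:=K_{\cc}$ is compact by Step~1. By \eqref{ds}, $d_s$ is the only point of $K$ whose $s$th coordinate is $1$, so it is isolated. Thus $K'\subset\frac12K$. Since $x\mapsto x/2$ is a homeomorphism of $K$ onto $\frac12K$, induction gives $K^{(n)}\subset2^{-n}K$. Therefore $K^{(\omega)}\subset\{0\}$. Define the closed sublattice
\[
X:=\big\{f\in C(K)\;\big|\;f(x/2)=f(x)/2\ \text{ for all }x\in K\big\}.
\]
Its elements vanish at $0$. It contains the coordinate functions $\pi_t$, $t<\cc$, whose mutual distances are $1$. As $K$ has weight at most $\cc$, we get $\dens(X)=\cc$.

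Since $K$ is scattered, $C(K)$ and its subspace $X$ are Asplund. The dual ball of $C(K)$ is weak$^*$ sequential for every scattered $K$ of countable height \cite[Theorem~10]{mc}, and hence so is its continuous image $B_{X^*}$. Sequential spaces have countable tightness, so $X$ has (C) by Theorem~\ref{tools}(c).\\[1ex]
{\bf Step 4.} {\em The cone.} Let $\Omega:=\{f\in X\;|\;f\ge0\}$. By the Stone--Weierstrass theorem, each $f\in\Omega$ depends on countably many coordinates. Since $\cc$ has uncountable cofinality, all of them precede some $s<\cc$, and so $f(d_s)=f(0)=0$. Evaluation at $d_s$ is nonnegative on $\Omega$ and equals $1$ at $\pi_s\in\Omega$. Hence $N(f;\Omega)$ is not a subspace, and $\qri(\Omega)=\emp$.

Every unit normal to $\Omega$ has the form $-\varphi$, where $\varphi$ is a positive functional of norm one. Since $\varphi(f)\le\varphi(f^+)\le\|f^+\|$ on $X$, the Hahn--Banach theorem extends $\varphi$ to a positive Radon measure $\nu$ on $K$ of mass at most one. This measure is purely atomic because $K$ is scattered. With $\mu(s):=\sum_{j\ge0}2^{-j}\nu(\{2^{-j}d_s\})$, we obtain
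\[
\varphi(f)=\sum_s\mu(s)f(d_s)\ \text{ for }f\in X,\qquad1=\|\varphi\|\le\sum_s\mu(s)\le1.
\]
Thus a weak$^*$ null sequence of unit normals would give probability vectors $\mu_k$ such that $\sum_s\mu_k(s)d_s(t)\to0$ for every $t<\cc$. The sequence $\{\mu_k\}$ is assigned to some stage $\xi$ above all its supports. At that stage \eqref{null} holds, and \eqref{kill} contradicts the convergence for $t=\xi$. Therefore $\Omega$ is SNC.\h

Together with Theorem~\ref{stable}(c), this shows that under $\pp=\cc$ property (Q), unlike (C), does not pass to closed subspaces. It also shows that the bound in Corollary~\ref{snc-C}(a) is sharp when $\pp=\cc$. We do not decide whether ZFC alone provides a space, of some density, that has (C) but not (Q). For the smallest uncountable density we have the following answer.

\begin{Corollary}{\bf(independence in density $\aleph_1$).} If ZFC is consistent, then it neither proves nor refutes the following statement: a Banach space of density $\aleph_1$ has property {\rm(C)} if and only if each of its nonempty SNC closed convex subsets has nonempty quasi-relative interior.
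\end{Corollary}
{\bf Proof.} Martin's axiom with $\cc>\aleph_1$ gives $\pp>\aleph_1$, and then the statement holds by Corollary~\ref{snc-C}(a). The continuum hypothesis gives $\pp=\cc=\aleph_1$, and then it fails by Theorem~\ref{example}.\h

\end{document}
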